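\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\cF}{{\cal F}}
\newcommand{\cP}{{\cal P}}

\begin{document}
\title{Few-Stage Group Testing in Arbitrary Hypergraphs: Bounds in Terms of Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group Testing in Hypergraphs and Density}
\institute{}
\maketitle

\begin{abstract}
We study group testing when the defective set is an unknown hyperedge, of size at most $d$, of a known hypergraph $\cF=(V,E)$. Under the condition that any $q$ hyperedges cover at least $\chi$ vertices outside any other one, De Bonis obtained the bound $O(\frac{qd}{\chi}\log|E|+dq)$ for {\em trivial} two-stage algorithms, whose second stage tests only single vertices. We improve this bound by bringing in the {\em density} $\kappa\le|E|$, that is, the largest ratio of hyperedges to vertices in a subhypergraph, rounded up. Under the same condition, and for $\log|E|\ge d^2+q$, we show that
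$O(\rho\log\kappa+\min\{\rho,\log d\}\log|E|)$
tests suffice, where $\rho=d/\lceil\chi/q\rceil\le qd/\chi$. When the number of hyperedges is large in terms of $d$, $q$ and $\chi$, this is optimal in the worst case, up to a constant factor if $\rho\ge\log d\log\log d$ and up to a factor $O(\log\log d)$ otherwise. With no condition on the hypergraph, we give a trivial two-stage algorithm with $O(\log d\log|E|+d\log(d\kappa))$ tests and, for every $s\ge2$, an $s$-stage algorithm with $O(\log d\log|E|+sd^{1/s}\log\kappa+sd)$ tests. The main tool is a code of length $O(\log d\log|V|)$ that leaves only $(d\kappa)^{O(1)}$ candidate hyperedges.
\end{abstract}

\section{Introduction}
In group testing one has to identify the defective items of a population by testing {\em pools} of items. The response to a test is positive exactly when the pool contains a defective item. The method was proposed by Dorfman \cite{dor} for screening blood samples, and it is now a standard tool in the design of biological experiments \cite{dh}. Since a test may take a long time, one prefers algorithms that run in few {\em stages}, with all pools of a stage tested at once. An algorithm with one stage is called {\em non-adaptive}. A two-stage algorithm is called {\em trivial} if all pools of its second stage are singletons.

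The classical model allows any set of at most $d$ out of $n$ items to be the defective one. We work in the more general model in which the possible defective sets are the hyperedges of a given hypergraph $\cF=(V,E)$. All our algorithms are deterministic and always correct, and tests are counted in the worst case.

\smallskip
\par\noindent{\bf Related work and our contribution.}
In the classical model, $O(d^2\log n)$ non-adaptive tests suffice \cite{dyry,erff}, and trivial two-stage algorithms reach the optimal order $d\log(n/d)$ \cite{siam}. The hypergraph model is due to Gonen, Langberg and Sprintson \cite{gls}, who gave a non-adaptive algorithm with $O(\frac dp\log|E|)$ tests for hyperedges that pairwise differ in at least $p$ vertices. Vorobyev \cite{vor} showed that $O(\log|E|+d)$ adaptive tests suffice for $d$-uniform hypergraphs, and that three stages and $(1+o(1))\log_2|E|$ tests suffice for $d=2$. A probabilistic version of the model is studied in \cite{nsb}, and related codes on graphs in \cite{pm}.

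Our starting point is the paper of De Bonis \cite{db1}. It introduces selectors for hypergraphs and derives from them a trivial two-stage algorithm, under the condition that any $q$ hyperedges cover at least $\chi$ vertices outside any other one. The number of tests is given there as
\begin{equation}\label{eq:old}
O\left(\frac{qd}{\chi}\log|E|+dq\right).
\end{equation}
The same paper has a three-stage algorithm with $O(\sqrt d\log|E|+d)$ tests. In later work \cite{db2}, De Bonis obtained $O(sd^{1/s}\log|E|+sd)$ tests with $s$ stages.

In these few-stage bounds a factor that can be polynomial in $d$ multiplies $\log|E|$. We show that it only needs to multiply $\log\kappa$, where
$$\kappa=\left\lceil\max_{\emptyset\ne F\subseteq E}\frac{|F|}{|\bigcup_{e\in F}e|}\right\rceil$$
is the {\em density} of the hypergraph. The coefficient left on $\log|E|$ is $O(\log d)$. More precisely, let $\rho=d/\lceil\chi/q\rceil$. Our main result (Theorem \ref{thm:two} and Corollary \ref{cor:two}) is a trivial two-stage algorithm that, under the condition of \cite{db1} and for $\log|E|\ge d^2+q$, uses
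\begin{equation}\label{eq:new}
O\bigl(\rho\log\kappa+\min\{\rho,\log d\}\log|E|\bigr)
\end{equation}
tests. With no condition at all, $O(\log d\log|E|+d\log(d\kappa))$ tests suffice.

Since $\kappa\le|E|$, bound (\ref{eq:new}) is never of larger order than (\ref{eq:old}). It is of smaller order when $\log\kappa=o(\log|E|)$ and $\log d=o(\rho)$. Low density is natural when an infection spreads from a source, and it does not restrict the maximum degree. For instance, let $V$ be any metric space on $n$ points and let $E$ consist of the balls with at most $d$ points. Each point is the center of at most $d$ such balls, so $\kappa\le d$, and we need $O(\log d\log n+d\log d)$ tests in place of $O(d\log(n/d))$.

We also prove a lower bound, valid when the number of hyperedges is large in terms of $d$, $q$ and $\chi$ (Theorem \ref{thm:lower}). For every value of $\kappa$, it shows that (\ref{eq:new}) has the optimal worst-case order if $\rho\ge\log d\log\log d$. For smaller $\rho$, a gap of at most $O(\log\log d)$ remains. It also shows that $\rho\log|E|$ is the best order that can be expressed by $d,q,\chi$ and $|E|$ alone, so a further parameter is needed to go below it.

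The same tools apply to other numbers of stages. For every hypergraph and every $s\ge2$ we obtain $O(\log d\log|E|+sd^{1/s}\log\kappa+sd)$ tests, which implies the bound of \cite{db2}. We also give two-stage and three-stage algorithms that use $(1+o(1))\log_2|E|$ tests when $d$ is fixed and $\kappa=|E|^{o(1)}$. For non-adaptive algorithms low density does not help in the worst case, but we obtain the coefficient $O(\log d)$ at an additive cost polynomial in $d$ and in the degeneracy of the hypergraph. In particular, for density 1 and $|E|$ large in terms of $d$, the worst-case cost is $\Theta(d\log|E|)$ for one stage, $\Theta(\log d\log|E|)$ for trivial two-stage algorithms, and $(1+o(1))\log_2|E|$ for general two-stage algorithms.

Several ingredients have precedents. Vorobyev \cite{vor} groups vertices by the order of magnitude of their degrees. We use instead weights defined by a recursion of the PageRank type \cite{bp}. Sampling at geometrically decreasing rates, and the lower bound idea that one random set can serve only few scales, come from radio broadcasting \cite{bgi,ablp}. The local lemma was applied to classical group testing by Yeh \cite{yeh}. Shrinking the unknown part of the defective hyperedge from stage to stage is the scheme of \cite{db1,db2}.

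\section{Notations and terminology}
We write $[n]=\{1,\ldots,n\}$, and $\log$ denotes the logarithm to base 2. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. The input hypergraph has vertex set $V=[n]$ and at least two hyperedges. These are distinct non-empty sets of size at most $d$, where $d\ge2$. Vertices in no hyperedge are discarded, so $n\le d|E|$. The defective hyperedge is denoted by $e^*$.

The density satisfies $|E|\le\kappa n$. By Hall's theorem, applied with $\kappa$ copies of each vertex, we can choose in each hyperedge $e$ a {\em representative} $r(e)\in e$ so that no vertex is chosen more than $\kappa$ times. Conversely, if such a choice exists then the density is at most $\kappa$.

Let $q$ and $\chi$ be positive integers with $\chi\le qd$. We say that $E$ satisfies the {\em $(q,\chi)$-condition} if $|\bigcup_{i=1}^qe'_i\setminus e|\ge\chi$ for all distinct $e,e'_1,\ldots,e'_q\in E$. We put $\rho=d/\lceil\chi/q\rceil$, so that $1\le\rho\le\min\{d,qd/\chi\}$.

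Given a linear order on $V$, a {\em prefix} is a set $\{u\in e:u\le v\}$ with $v\in e\in E$, and we say that it {\em ends} in $v$. The {\em degeneracy} $\delta$ is the least integer such that, for some order, at most $\delta$ distinct prefixes end in each vertex. It is at least $\kappa$ and at most the maximum degree.

\section{Non-adaptive stages and binary codes}
A stage with pools $T_1,\ldots,T_t$ is described by its $t\times n$ incidence matrix, which we call a {\em code of length $t$}. The {\em response vector} of a set $e$ has a 1 in position $i$ if $T_i\cap e\ne\emptyset$, and a 0 otherwise. A pool {\em separates} two sets if it meets exactly one of them. A {\em class} of the code consists of all hyperedges with a given response vector. Thus the candidates left after the stage form the class of $e^*$.

We will use two classical facts about $Q>d$ items. First, there is a {\em $d$-cover-free} code of length $O(d^2\log Q)$: for any item and any set of at most $d$ other items, some pool contains the item and avoids the set \cite{dyry,erff}. Such a code identifies any set of at most $d$ defectives. Second, such a set can be identified in two stages with $O(d\log Q)$ tests \cite{siam}. We also need the random coding bound of \cite{gls}, whose short proof we recall.

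\begin{lemma}\label{lem:random}
Let $1\le p\le d$ and $\Lambda\ge2$, and consider a family of at most $\Lambda$ sets of size at most $d$. Form $\lceil24\frac dp\ln\Lambda\rceil$ pools by putting each vertex in each pool independently with probability $\frac1{2d}$. With probability at least $1/2$, all members $e,e'$ with $|e'\setminus e|\ge p$ have different response vectors.
\end{lemma}
\begin{proof}
A pool avoids $e$ with probability at least $1/2$. Independently, it meets $e'\setminus e$ with probability at least $1-\exp(-\frac p{2d})\ge\frac p{4d}$. Hence each of the at most $\Lambda^2$ pairs fails with probability at most $\Lambda^{-3}$. \qed
\end{proof}

\section{Combinatorial structures for the first stage}
The selectors of \cite{db1} handle all hyperedges at once. We divide their task between two codes, which are tested in the same stage. The first code leaves a short list of candidates.

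\begin{definition}
A code is {\em $(E,\Lambda)$-list separable} if, for every $e\in E$ and every integer $j\ge0$, at most $2^j\Lambda$ hyperedges have a response vector within Hamming distance $j$ of that of $e$.
\end{definition}
In particular, each class of such a code has at most $\Lambda$ members. The values $j>0$ are needed only in Section \ref{sec:na}. The second code ensures that the remaining candidates lie almost entirely in a small set of vertices.

\begin{definition}
Let $\cP$ be a partition of a family of sets of size at most $d$, and let $1\le p\le d$ be an integer. A code {\em $p$-confines} $\cP$ if the following holds. Whenever the members of a subfamily $C$ lie in one part of $\cP$ and have the same response vector, there is a set $W$ of fewer than $2d$ vertices such that $|e\setminus W|<p$ for all $e\in C$.
\end{definition}

\section{Upper bounds on the length of the codes}
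Throughout this section we put
$$L=\lceil\log 2n\rceil,\qquad A=4d\kappa,\qquad \Lambda_0=8d^3A^3=512\,d^6\kappa^3 .$$
A hypergraph of low density may have vertices of very large degree. We control them by assigning a {\em height} to each vertex.

\begin{lemma}\label{lem:height}
There is a map $h:V\to\{0,\ldots,L\}$ with the following property, where $h(e)=\min_{u\in e}h(u)$. For every vertex $v$ and every integer $g\ge0$, at most $A2^g$ hyperedges $e$ satisfy $v\in e$ and $h(e)\ge h(v)-g$.
\end{lemma}
\begin{proof}
For a non-negative function $\pi$ on $V$, define
$$(\Phi\pi)(v)=\frac1{2d\kappa}\sum_{e\ni v}\pi(r(e)).$$
Hyperedges have at most $d$ vertices and each vertex represents at most $\kappa$ of them, so $\sum_v(\Phi\pi)(v)\le\frac12\sum_v\pi(v)$. Hence the series $\pi=\sum_{i\ge0}\Phi^i{\bf 1}$ converges, where ${\bf 1}$ is the all-one function. It satisfies $\pi={\bf 1}+\Phi\pi$ and $1\le\pi(v)\le2n$. Let $h(v)=\lfloor\log\pi(v)\rfloor$. Then
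$$\sum_{e\ni v}\pi(r(e))\le2d\kappa\,\pi(v)<A2^{h(v)}.$$
Each hyperedge counted in the statement contributes at least $2^{h(v)-g}$ to this sum. \qed
\end{proof}

We use the Lov\'asz local lemma in the following form \cite{as}. Consider finitely many events $B$, each determined by some of a collection of independent random variables, and weights $x_B\in(0,1)$. Suppose that $\Pr[B]\le x_B\prod_{B'}(1-x_{B'})$ for every $B$, where the product is over the other events that share a variable with $B$. Then with positive probability none of the events occurs.

\begin{theorem}\label{thm:list}
Every hypergraph on $n$ vertices with density $\kappa$ and hyperedges of size at most $d$ has an $(E,\Lambda_0)$-list separable code of length
$$72\lceil\log2n\rceil\lceil\log4d\rceil=O(\log d\log|E|+\log^2d).$$
\end{theorem}
\begin{proof}
For $e,e'\in E$, let $a=\min\{h(e),h(e')\}$. Let $b$ be the least height of a vertex of $e\cap e'$, with $b=2L$ if $e\cap e'=\emptyset$. We call $b-a\ge0$ the {\em gap} of the pair. We claim that, for every $e\in E$ and every integer $g\ge0$,
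\begin{equation}\label{eq:gap}
|\{e'\in E:\mbox{the gap of $e,e'$ is at most $g$}\}|\le dA2^g .
\end{equation}
For $g\ge L$ this follows from $|E|\le\kappa n$. Let $g<L$. Disjoint hyperedges have gap at least $L$, so each $e'$ counted in (\ref{eq:gap}) contains a vertex $u\in e$ with $h(e')\ge h(u)-g$. There are at most $d$ choices for $u$, and Lemma \ref{lem:height} gives the claim.

We now build a random code. For every $f\in\{0,\ldots,2L-1\}$ and every $i\in\{1,\ldots,\lceil\log4d\rceil\}$, take 36 pools of {\em type} $(f,i)$. Such a pool contains each vertex of height at most $f$ with probability $2^{-i}$, and no other vertex. All choices are independent. For $h(v)\le f$, let the random variable $X_{v,f}$ record the choices made for $v$ in all pools whose type has first coordinate $f$.

Consider a pair $e,e'$ with gap $g=b-a$, and let $a\le f<b$. The number $k$ of vertices of $e\cup e'$ of height at most $f$ satisfies $1\le k\le2d$, and none of these vertices lies in $e\cap e'$. Put $i_f=\lceil\log2k\rceil$ and $z=k2^{-i_f}\in(\frac14,\frac12]$. A pool of type $(f,i_f)$ contains exactly one vertex of $e\cup e'$ with probability
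$$z(1-2^{-i_f})^{k-1}\ge z(1-z)\ge\frac3{16},$$
and then it separates $e$ and $e'$. Let $Y$ be the number of separating pools among the $36g$ pools of types $(f,i_f)$ with $a\le f<b$. Let $B_{e,e'}$ be the event $Y\le g$. Markov's inequality applied to $2^{-Y}$ gives
\begin{equation}\label{eq:bad}
\Pr[B_{e,e'}]\le2^g\left(\frac{29}{32}\right)^{36g}\le16^{-g}.
\end{equation}

Let $G=\lceil\log(8d^2A^2)\rceil$. We apply the local lemma to the events $B_{e,e'}$ of the unordered pairs with gap $g\ge G$, with weights $8^{-g}$. The event $B_{e,e'}$ is determined by the variables $X_{v,f}$ with $v\in e\cup e'$ and $a\le f<b$. There are at most $2dg$ of them.

Fix a variable $X_{v,f}$, and suppose that it is one of the variables of a pair with gap $g$. Name the pair so that $v\in e$. Then
$$h(e)\ge a=b-g>f-g\ge h(v)-g .$$
By Lemma \ref{lem:height} there are at most $A2^g$ choices for $e$, and by (\ref{eq:gap}) there are then at most $dA2^g$ choices for $e'$. So the events that use $X_{v,f}$ have total weight at most
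$$\sum_{g\ge G}dA^24^g8^{-g}=2dA^22^{-G}\le\frac1{4d},$$
and the product of $1-x_B$ over these events is at least $1-\frac1{4d}$. For a pair with gap $g$, the right hand side of the condition of the local lemma is therefore at least
$$8^{-g}\left(1-\frac1{4d}\right)^{2dg}\ge16^{-g}.$$
By (\ref{eq:bad}), there is a code for which none of the events occurs.

In this code, a pair with gap $g\ge G$ is separated by more than $g$ pools. Hence two hyperedges whose response vectors are within distance $j$ have gap at most $G-1+j$. By (\ref{eq:gap}), for each $e$ there are at most $dA2^{G-1+j}\le2^j\Lambda_0$ such hyperedges $e'$. \qed
\end{proof}

In the next bound, the factor $d/p$ multiplies only the logarithm of the size of a part.

\begin{theorem}\label{thm:confine}
Let $\cP$ be a partition of a family $E$ of sets of size at most $d$ into parts with at most $\Lambda$ members, and let $1\le p\le d$ be an integer. Some code of length $O(\frac dp\log\Lambda+\log|E|+d)$ $p$-confines $\cP$.
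\end{theorem}
\begin{proof}
Let $w_1=\lceil\frac1p\log2\Lambda\rceil$, $w_2=\lceil\frac1d\log2|E|\rceil$ and $w=w_1+w_2$. Choose $w$ independent uniformly random maps from $V$ to $[2d]$, and use their $2dw$ fibers as pools. The length is as stated. Say that a vertex $v\notin e$ is {\em hidden} by $e$ if all $w$ pools containing $v$ meet $e$. Given the values of the maps on $e$, the vertices outside $e$ are hidden independently, each with probability at most $2^{-w}$.

A {\em chain} for $e$ is a sequence $e_1,\ldots,e_j$ of members of the part of $e$ in which each $e_i$ has at least $p$ vertices outside $e\cup e_1\cup\cdots\cup e_{i-1}$. Its {\em new} vertices are those of $\bigcup_ie_i\setminus e$. The chain is {\em bad} if it has at least $d$ new vertices and all of them are hidden by $e$. A given chain of length $j$ is bad with probability at most
$$2^{-w\max\{jp,d\}}\le2^{-w_1jp-w_2d}\le\frac{(2\Lambda)^{-j}}{2|E|}.$$
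Each $e$ has at most $\Lambda^j$ chains of length $j$. Summing over $e$ and $j\ge1$, a bad chain exists with probability at most $1/2$. Fix a code with no bad chain.

Let the members of a non-empty subfamily $C$ lie in one part and have the same response vector. Pick $e\in C$ and a maximal, possibly empty, chain for $e$ formed by members of $C$. All its new vertices are hidden by $e$, so there are fewer than $d$ of them. Let $W$ consist of these vertices and those of $e$. Then $|W|<2d$, and by maximality each member of $C$ has fewer than $p$ vertices outside $W$. \qed
\end{proof}

\subsection{A non-adaptive algorithm}\label{sec:na}
Density alone does not give a better non-adaptive bound, as Theorem \ref{thm:lowerna} will show. We therefore use the degeneracy.

\begin{theorem}\label{thm:na}
For every hypergraph with degeneracy $\delta$ and hyperedges of size at most $d$, there is a non-adaptive algorithm that finds the defective hyperedge with $O(\log d\log|E|+d^4\delta^4)$ tests.
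\end{theorem}
\begin{proof}
Fix an order that attains $\delta$, and let $P\supseteq E$ be the family of prefixes. Taking last vertices as representatives shows that $P$ has density at most $\delta$. Start with the code of Theorem \ref{thm:list} for $P$. Put $j=d\delta^2$, and call two prefixes {\em close} if their response vectors in this code are within distance $j$.

Draw an arc from a vertex $v$ to a vertex $u\ne v$ if $u$ lies in a prefix that is close to some prefix ending in $v$. All out-degrees are at most $D=2^{j+9}d^7\delta^4$. Every subgraph of the underlying graph has a vertex of degree at most $2D$, so there is a proper coloring with $2D+1$ colors. Take a $d$-cover-free code on the colors, and replace each color by the vertices of that color. This gives $O(d^2\log D)=O(d^3\delta^2)$ pools. Add to our code $j+1$ copies of each of them and $j+1$ copies of the pool $V$. The total length is as stated.

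Let $S,S'$ be distinct members of $P\cup\{\emptyset\}$ that do not end in the same vertex. We claim that more than $j$ pools separate them. This is clear if one of them is empty or if they are not close. Otherwise, let $v$ be the later of their last vertices, say $v\in S$. Then $v\notin S'$ and there is an arc from $v$ to each vertex of $S'$. So the color of $v$ does not occur in $S'$, and some pool of the cover-free code contains $v$ and avoids $S'$. Its $j+1$ copies prove the claim.

We now process the vertices in increasing order and delete each of them from at most $\delta^2/2$ pools. Such deletions change the response vector of a prefix in at most $j/2$ positions, so the pairs covered by the claim always remain separated. We maintain the invariant that the members of $P\cup\{\emptyset\}$ consisting of processed vertices have distinct response vectors. To process $v$, consider each of the at most $\binom\delta2$ pairs $S,S'$ of prefixes ending in $v$. By the invariant, some pool separates $S\setminus\{v\}$ and $S'\setminus\{v\}$. Delete $v$ from that pool, if it is there. The pool now separates $S$ and $S'$, and sets of earlier vertices are unaffected. Thus the invariant is preserved, and at the end all hyperedges have distinct response vectors. \qed
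\end{proof}

\subsection{A trivial two-stage algorithm}
The following theorem is our main result. Part (iii) is an easy consequence of Lemma \ref{lem:random} and is included to cover small values of $\rho$.

\begin{theorem}\label{thm:two}
Let $\cF=(V,E)$ have density $\kappa$ and hyperedges of size at most $d$. The defective hyperedge can be found by a trivial two-stage algorithm with
\begin{enumerate}
\item[(i)] $O(\log d\log|E|+d\log(d\kappa))$ tests.
\end{enumerate}
If $E$ satisfies the $(q,\chi)$-condition, it can also be found by trivial two-stage algorithms with
\begin{enumerate}
\item[(ii)] $O(\log d\log|E|+\rho\log\kappa+d^2+d\log q)$ tests, and with
\item[(iii)] $O(\rho\log|E|+q)$ tests.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M_1$ be the code of Theorem \ref{thm:list}. Its classes have at most $\Lambda_0$ members, and $\log\Lambda_0=O(\log(d\kappa))$. The partition into classes is known before any test is made. So a code that confines it can be tested in the same stage as $M_1$.

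(i) The first stage consists of $M_1$ and a code that 1-confines its classes. By Theorem \ref{thm:confine}, the latter has length $O(d\log(d\kappa)+\log|E|)$. All remaining candidates lie in a set $W$ of fewer than $2d$ vertices, which the second stage tests individually.

(ii) Let $p=\lceil\chi/q\rceil$, so that $d/p=\rho$ and $q(p-1)<\chi$. Let $M_2$ be a code that $p$-confines the classes of $M_1$, of length $O(\rho\log(d\kappa)+\log|E|+d)$. Consider a class $C$ of the combined code and the corresponding set $W$. If distinct members $e,e'_1,\ldots,e'_q$ of $C$ had the same intersection with $W$, then
$$\Bigl|\bigcup_{i=1}^qe'_i\setminus e\Bigr|\le\sum_{i=1}^q|e'_i\setminus W|\le q(p-1)<\chi,$$
contrary to the $(q,\chi)$-condition. Hence $|C|\le q4^d$. By Theorem \ref{thm:confine}, some code $M_3$ of length $O(d^2+d\log q+\log|E|)$ 1-confines the classes of the combined code. The first stage consists of $M_1$, $M_2$ and $M_3$, and the second stage again tests fewer than $2d$ vertices. The bound follows because $\rho\log d\le d^2$.

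(iii) Use a code given by Lemma \ref{lem:random} with $\Lambda=|E|$ and the same $p$. Any two members of a class satisfy $|e'\setminus e|\le p-1$, so a class has at most $q$ members. At most $q-1$ individual tests distinguish them. Indeed, as long as two members agree on the vertices chosen so far, we add a vertex on which they differ, and this increases the number of distinct intersections with the chosen set. \qed
\end{proof}

Since $d\log q=O(d^2+q)$, the better of (ii) and (iii) gives the following.

\begin{corollary}\label{cor:two}
If $E$ satisfies the $(q,\chi)$-condition and $\log|E|\ge d^2+q$, there is a trivial two-stage algorithm with $O(\rho\log\kappa+\min\{\rho,\log d\}\log|E|)$ tests.
\end{corollary}

\subsection{Algorithms with two, three or more stages}
We now allow arbitrary pools in all stages.

\begin{theorem}\label{thm:s}
Let $\cF=(V,E)$ have density $\kappa$ and hyperedges of size at most $d$. For every $s\ge2$, there is an $s$-stage algorithm that finds the defective hyperedge with $O(\log d\log|E|+sd^{1/s}\log\kappa+sd)$ tests.
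\end{theorem}
\begin{proof}
Let $d_i=\lceil d^{1-i/s}\rceil$ for $0\le i\le s$. Then $d_0=d$, $d_s=1$ and $d_i/d_{i+1}\le2d^{1/s}$. After stage $i<s$, the algorithm will know sets $W_1,\ldots,W_i$ of fewer than $2d$ vertices each, with union $U_i$. It will also know a family $E_i$ of at most $\Lambda_0$ subsets of $V\setminus U_i$, each of size at most $d_i$, with $e^*\setminus U_i\in E_i$.

Stage 1 consists of the code of Theorem \ref{thm:list} and a code that $d_1$-confines its classes. This gives $W_1$, and $E_1$ consists of the sets $e\setminus W_1$ for the remaining candidates $e$.

Stage $i+1$ tests the vertices of $W_i$ individually. It also tests a code on $V\setminus U_i$, whose responses are those of $e^*\setminus U_i$. If $i+1<s$, this is the code of Theorem \ref{thm:confine} for $E_i$, regarded as a single part, with size bound $d_i$ and $p=d_{i+1}$. It yields $W_{i+1}$ and $E_{i+1}$ as in stage 1. If $i+1=s$, it is a code from Lemma \ref{lem:random} for $E_i$ with $p=1$, which determines $e^*\setminus U_{s-1}$. The individual tests determine $e^*\cap U_{s-1}$.

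Apart from the code of Theorem \ref{thm:list}, each stage uses $O(d^{1/s}\log\Lambda_0+d)$ tests. This is $O(d^{1/s}\log\kappa+d)$, because $d^{1/s}\log d=O(d)$. \qed
\end{proof}

As $\ln d\le sd^{1/s}$ and $\kappa\le|E|$, this bound is always $O(sd^{1/s}\log|E|+sd)$. At a higher cost in $\kappa$, the coefficient of $\log|E|$ can be reduced to 1.

\begin{theorem}\label{thm:one}
Let $\cF=(V,E)$ have density $\kappa$ and hyperedges of size at most $d$, and let $\lambda=\log(d\kappa\log|E|)$. The defective hyperedge can be found in two stages with $\log|E|+O(d^2\lambda)$ tests, and in three stages with $\log|E|+O(d\lambda)$ tests.
\end{theorem}
\begin{proof}
Let $E_v=\{e\in E:v\in e,\ h(e)=h(v)\}$. By Lemma \ref{lem:height}, $|E_v|\le A$. Join distinct vertices $u,v$ if $E_u\cap E_v\ne\emptyset$. This graph has maximum degree less than $dA$, so it has a proper coloring with $dA$ colors.

Draw $L$ independent codes $M_1,\ldots,M_L$ as in Lemma \ref{lem:random}, with $\Lambda=A$ and $p=1$. For a given $v$, the probability that none of them distinguishes all members of $E_v$ is at most $2^{-L}\le\frac1{2n}$. So we can fix the codes, and an index $i(v)$ for each vertex $v$, such that $M_{i(v)}$ distinguishes all members of $E_v$.

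The {\em label} of $v$ is the triple formed by its height, its color and $i(v)$. There are $Q=(L+1)dAL$ possible labels, and $\log Q=O(\lambda)$. At most $d$ labels occur in $e^*$. Treating the vertices with a given label as one item, we find these labels by classical group testing. This takes $O(d^2\lambda)$ tests in one stage, or $O(d\lambda)$ tests in two stages.

Among the labels found, choose one of least height. Every $v\in e^*$ with this label has $e^*\in E_v$. Two such vertices would be adjacent and have the same color, so there is exactly one. The last stage finds this vertex $v$ with $\lceil\log n\rceil$ pools: the $l$-th pool consists of the vertices $u$ with the chosen label for which the $l$-th binary digit of $u-1$ is 1. The same stage tests $M_{i(v)}$, whose index is known from the label. Its $O(d\log A)$ responses determine $e^*$ within $E_v$. Finally, $\log n\le\log|E|+\log d$. \qed
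\end{proof}

\section{Lower bounds on the number of tests}
We use two families of sets. The first accounts for the term $\rho\log\kappa$. Property (b) below adapts the usual counting argument of classical group testing to a family with only $N^3$ members.

\begin{lemma}\label{lem:dense}
Fix integers $k\ge8$ and $q\ge1$. For all sufficiently large $N$ there are subsets $C_a$ and $Z_{a,b}$ of $[N]$, for $a\in[N^2]$ and $b\in[N]$, with $|C_a|\le k$ and $|Z_{a,b}|\le8$, such that the following hold for $S_{a,b}=C_a\cup Z_{a,b}$.
\begin{enumerate}
\item[(a)] The $N^3$ sets $S_{a,b}$ are distinct and satisfy the $(q,q)$-condition.
\item[(b)] Every code on $[N]$ of length at most $\frac k{16}\log N-1$ gives the same response vector to at least $\sqrt N/2$ of the sets $S_{a,b}$.
\item[(c)] For every $T\subseteq[N]$, the fraction of pairs $(a,b)$ such that $T$ avoids $C_a$ and meets $Z_{a,b}$ is at most $4/k$.
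\end{enumerate}
\end{lemma}
\begin{proof}
Form each $C_a$ from $k$ uniform draws from $[N]$, and each $Z_{a,b}$ from 8 draws, all independent. We show that each property fails with probability tending to 0.

(a) Let $l\in\{1,q\}$. Fix a pair $(a,b)$ and $l$ other pairs, which can be done in at most $N^{3(l+1)}\le N^{6l}$ ways. Expose $S_{a,b}$, and then, one at a time, the $8l$ draws of the sets $Z$ of the other pairs. If these give fewer than $l$ elements outside $S_{a,b}$, then at least $7l$ draws repeat an element already exposed. This has probability at most $2^{8l}((k+8+8l)/N)^{7l}$, and the union bound tends to 0. The case $l=1$ gives distinctness, and the case $l=q$ gives the $(q,q)$-condition.

(b) It suffices to consider codes of length $t=\lfloor\frac k{16}\log N-1\rfloor$. Fix one. For $y\in\{0,1\}^t$, let $K_y$ be the set of elements that lie in no pool $T_i$ with $y_i=0$. If $C_a$ has response vector $y$, then $C_a\subseteq K_y$. So the probability that the response vector $y$ of $C_a$ has $|K_y|<N^{15/16}$ is at most $2^tN^{-k/16}\le1/2$.

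Condition on a value of $C_a$ with $|K_y|\ge N^{15/16}$. The $N$ events $Z_{a,b}\subseteq K_y$ are independent, and each has probability at least $N^{-1/2}$. By Chebyshev's inequality, for large $N$ at least $\sqrt N/2$ of them occur with probability at least $1/2$. The corresponding sets $S_{a,b}$ all have response vector $y$. Thus each $a$ provides the required sets with probability at least $1/4$, independently of the others. There are $2^{Nt}$ codes, and $2^{Nt}(3/4)^{N^2}\to0$.

(c) Let $\alpha=|T|/N$. For each $a$, the fraction of indices $b$ in question has expectation at most $8\alpha(1-\alpha)^k<3/k$. These $N^2$ fractions are independent. By Hoeffding's inequality, their average exceeds $4/k$ with probability at most $\exp(-2N^2/k^2)$. There are only $2^N$ sets $T$. \qed
\end{proof}

The second family accounts for the factor $\log d$. It has sets at many scales, and no pool is informative at more than a few of them. We write $H$ for entropy and $H_2$ for the binary entropy function.

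\begin{lemma}\label{lem:sparse}
For all integers $J\ge1$ and $u\ge2$ there are sets $B_{j,x}\subseteq[u]$, for $j\in[J]$ and $x\in[u]$, with the following properties.
\begin{enumerate}
\item[(a)] We have $x\in B_{j,x}$ and $|B_{j,x}|\le4^j$. Each element lies in $B_{j,x}$ for at most $4^j$ values of $x$.
\item[(b)] Let $T\subseteq[u]$, and let $\theta_j$ be the fraction of $x\in[u]$ for which $B_{j,x}$ meets $T$. Then $\sum_{j=1}^JH_2(\theta_j)\le12$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the theorem of Marcus, Spielman and Srivastava \cite[Theorem 1.1]{mss}, for every $D\ge3$ there is a sum $R$ of $D$ permutation matrices of order $u$ such that $\|Rz\|\le2\sqrt{D-1}\,\|z\|$ for all $z$ orthogonal to ${\bf 1}$. After permuting rows, we may assume that one summand is the identity. Take $D=4^j$, and let $B_{j,x}$ be the support of row $x$. Then (a) holds.

For (b), we may assume $\alpha=|T|/u>0$. By (a), $\theta_j\le D\alpha$. Let $z={\bf 1}_T-\alpha{\bf 1}$, so that $\|z\|^2\le\alpha u$. If $B_{j,x}$ avoids $T$, then $(Rz)_x=-D\alpha$. Hence $(1-\theta_j)uD^2\alpha^2\le4D\alpha u$, that is, $1-\theta_j\le4/(D\alpha)$. The standard inequality $H_2(\theta)\le2\sqrt{\theta(1-\theta)}$ now gives
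$$H_2(\theta_j)\le2\sqrt{\min\{4^j\alpha,\ 4/(4^j\alpha)\}}.$$
The terms with $4^j\alpha\le2$ are bounded by a geometric series with largest term $2\sqrt2$ and ratio $1/2$, and so are the other terms. The sum is at most $8\sqrt2<12$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $q\ge1$ and $1\le\chi\le qd$, and put $\mu=\min\{\log d,\rho/\log(2\rho)\}$. Let $m$ be sufficiently large in terms of $d,q,\chi$, and let $1\le\kappa\le m$. There is a hypergraph with at most $m$ hyperedges of size at most $d$ and density at most $\kappa$, satisfying the $(q,\chi)$-condition, on which every trivial two-stage algorithm needs
$$\Omega(\rho\log\kappa+\mu\log m)$$
tests.
\end{theorem}
\begin{proof}
If $\rho<40$, take $m$ disjoint hyperedges of size $d$. Any algorithm needs $\log m$ tests, which is enough. So let $\rho\ge40$, and put
$$p=\lceil\chi/q\rceil,\qquad k=\lfloor\rho/2\rfloor-8\ge\rho/4,\qquad J=\lfloor\log_8(d/2)\rfloor\ge1 .$$
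Then $(k+8)p\le d/2$ and $J4^J\le d/2$.

It suffices to force each of the two terms by a separate hypergraph. For the first term we may assume that $\kappa$ is large in terms of $d,q,\chi$, since otherwise the second term dominates it for large $m$. Consider a trivial two-stage algorithm with at most $t$ tests. The members of a class of its first stage must have distinct intersections with the set of vertices tested in the second stage. Therefore
\begin{equation}\label{eq:class}
\mbox{every class of the first stage has at most $(t+1)^d$ members.}
\end{equation}

For the first term, apply Lemma \ref{lem:dense} with $N=\lfloor\kappa^{1/3}\rfloor$, and take the hyperedges $S_{a,b}\times[p]$. There are at most $\kappa$ of them, so the density is at most $\kappa$. They satisfy the $(q,\chi)$-condition because $qp\ge\chi$. A pool meets $S_{a,b}\times[p]$ exactly when its projection to $[N]$ meets $S_{a,b}$. If $t\le\frac k{16}\log N-1$, then Lemma \ref{lem:dense}(b) and (\ref{eq:class}) give $(t+1)^d\ge\sqrt N/2$, which is false for large $N$. Hence $t=\Omega(\rho\log\kappa)$.

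For the second term, let $u=\lfloor m^{1/3}/J\rfloor$ and $N=Ju$. Apply Lemmas \ref{lem:dense} and \ref{lem:sparse}, and identify the indices $b\in[N]$ with the pairs $(j,x)\in[J]\times[u]$. On the disjoint union of $[N]\times[p]$ and $[N^2]\times[u]\times[J]$, take the hyperedges
$$e_{a,j,x}=\bigl(S_{a,(j,x)}\times[p]\bigr)\cup\bigl(\{a\}\times B_{j,x}\times[J]\bigr).$$
These are $N^3\le m$ distinct sets of size at most $d$. Their first parts already ensure the $(q,\chi)$-condition. The vertices $(a,x,j)\in e_{a,j,x}$ are distinct representatives, so the density is 1.

Choose $(a,j,x)$ uniformly at random and fix a pool $T$. The response of $e_{a,j,x}$ to $T$ is the OR of three bits. The first tells whether $T$ meets $C_a\times[p]$, and it is determined by $a$. The second tells whether $T$ avoids $C_a\times[p]$ and meets $Z_{a,(j,x)}\times[p]$. By Lemma \ref{lem:dense}(c), its entropy is at most $H_2(4/k)$. The third tells whether $T$ meets $\{a\}\times B_{j,x}\times[J]$. For each $a$, apply Lemma \ref{lem:sparse}(b) to the projection of $T\cap(\{a\}\times[u]\times[J])$ to $[u]$. It follows that the entropy of the third bit given $(a,j)$ is at most $12/J$.

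Let $y$ be the response vector of $e_{a,j,x}$ in the first stage. Subadditivity of entropy and (\ref{eq:class}) give
\begin{align*}
\log u=H(x\mid a,j)&\le H(y\mid a,j)+H(x\mid y,a,j)\\
&\le t\left(H_2(4/k)+\frac{12}J\right)+d\log(t+1).
\end{align*}
Here $H_2(4/k)+12/J=O(1/\mu)$, and $\log u\ge\frac14\log m$ for large $m$. If $t\ge\mu\log m$ we are done. Otherwise $d\log(t+1)\le\frac18\log m$ for large $m$, and we obtain $t=\Omega(\mu\log m)$. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $d\ge4$, and let $q,\chi,m,\kappa$ be as in Theorem \ref{thm:lower}, with $m$ sufficiently large in terms of $d,q,\chi$. Let $t^*$ be the least number of tests that suffices for trivial two-stage testing of every hypergraph with at most $m$ hyperedges of size at most $d$ and density at most $\kappa$ that satisfies the $(q,\chi)$-condition. If $\rho\ge\log d\log\log d$, then
$$t^*=\Theta(\rho\log\kappa+\log d\log m).$$
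If $\kappa=m$, then $t^*=\Theta(\rho\log m)$. In all cases $t^*$ is within a factor $O(\log\log d)$ of $\rho\log\kappa+\min\{\rho,\log d\}\log m$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:two} and \ref{thm:lower}. If $\rho\ge\log d\log\log d$, then $\mu=\Omega(\log d)$. Otherwise $\log(2\rho)=O(\log\log d)$. \qed
\end{proof}

We do not know whether the factor $O(\log\log d)$ can be removed. Our last result shows that the degeneracy in Theorem \ref{thm:na} cannot be replaced by the density, and that the coefficient $\log d$ there has the optimal order.

\begin{theorem}\label{thm:lowerna}
Let $d\ge2$ and let $m$ be sufficiently large in terms of $d$. Among the hypergraphs with at most $m$ hyperedges of size at most $d$, there is one of density 1 that needs $\Omega(d\log m)$ non-adaptive tests, and one of maximum degree at most $d$ that needs $\Omega(\log d\log m)$ non-adaptive tests.
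\end{theorem}
\begin{proof}
For $d<18$, a hypergraph of $m$ singletons proves both statements. Let $d\ge18$.

Apply Lemma \ref{lem:dense} with $k=d-10$, $q=1$ and $N=\lfloor m^{1/6}\rfloor$. For each unordered pair $S,S'$ of the sets $S_{a,b}$, introduce two new vertices $v,v'$ and the hyperedges $S\cup\{v,v'\}$ and $S'\cup\{v,v'\}$. There are at most $m$ hyperedges, and the new vertices serve as distinct representatives. A pool that separates these two hyperedges avoids $v$ and $v'$, so it separates $S$ and $S'$. Thus a non-adaptive algorithm distinguishes all the sets $S_{a,b}$. By Lemma \ref{lem:dense}(b), it has more than $\frac k{16}\log N-1=\Omega(d\log m)$ tests.

For the second statement, apply Lemma \ref{lem:sparse} with $J=\lfloor\log_8d\rfloor$ and $u=\lfloor m/J\rfloor$. Take as hyperedges the distinct sets among the $B_{j,x}$. All sizes and degrees are at most $8^J\le d$. Choose $(j,x)$ uniformly at random. The responses of a non-adaptive algorithm with $t$ tests determine the set $B_{j,x}$, and hence leave at most $d$ possibilities for $x$. Therefore $\log u=H(x\mid j)\le12t/J+\log d$, which gives $t=\Omega(\log d\log m)$. \qed
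\end{proof}

\end{document}
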